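\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp limits on noise reuse by interpolating forecasters\\ of martingale prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Andreoletti (2026) explains the poor performance of expressive forecasters on financial data by the reuse of training noise, and shows that the nearest-neighbor forecast of a martingale has at least twice the Bayes risk. We determine how far this comparison extends, in two directions.

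First, we consider the minimum-norm linear interpolator trained on $n$ price windows of length $L\gg n$. Over martingales with an arbitrary volatility profile, under moment conditions, its smallest possible risk ratio is
\[
1+\frac{2+o(1)}{\sqrt{\log(L/n)}} .
\]
Overfitting can thus be benign on prices, but a relative excess risk $\gamma$ requires a lookback of $n\,e^{(4+o(1))/\gamma^2}$ steps, against about $n/\gamma$ for isotropic inputs.

Second, we compare losses window by window. Over Gaussian martingales with horizon $H$, the smallest probability that a reused noise trajectory beats the flat forecast is $H^{-(\sqrt5-2)/4+o(1)}$. Both lower bounds are matched by explicit examples.

\section{Introduction}

When prices form a martingale, the best forecast under squared loss repeats the last observed value. A model that fits its training trajectories exactly has then only learned noise. Andreoletti \cite{A} proposes this as the reason why Transformers lose to simple benchmarks on financial series. His Proposition~2 shows, in the line of Cover \cite{Cover}, that the nearest-neighbor rule has risk at least $2H\sigma^2$, where $H\sigma^2$ is the Bayes risk. He argues that the effect is generic among interpolating models and does not vanish asymptotically. On EUR/USD data he finds a risk ratio of $1.71$, with the expressive model losing on about $92\%$ of the test windows.

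Two questions follow. Must other interpolators also pay a fixed price on martingale data? And can the comparison of expected losses be strengthened to a comparison on almost every window?

The natural test for the first question is the minimum-norm linear interpolator. It is the limit of gradient descent for one-layer forecasters such as those of \cite{Zeng}, and it is the standard example of benign overfitting. Bartlett, Long, Lugosi and Tsigler \cite{BLLT} bound its variance up to constants in terms of the covariance spectrum, for independent sub-Gaussian principal components. Later work treats dependence between samples \cite{NI} and more general norms and distributions \cite{BS}. For eigenvalues decaying like $j^{-a}$, the analysis of \cite{Mallinar} predicts a risk ratio $a$. Constant volatility corresponds to $a=2$, which gives the factor two again. These results take the spectrum as given, and do not say which spectra a martingale can produce. The lower bounds that hold for every covariance \cite{Holz} are of order $n/L$.

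We solve the corresponding extremal problem over volatility profiles, including the leading constant. We then answer the second question for Gaussian martingales, with the exact exponent. We know of no earlier solution to either problem.

\subsection*{Notation and hypotheses}

A session consists of a past window $\X=(X_1,\dots,X_L)$ and a future trajectory $\Y\in\R^H$. The $n$ training sessions and the test session are independent and identically distributed. This corresponds to the design of \cite{A}, with one window per trading day.

Put $X_0=0$, $\xi_t=X_t-X_{t-1}$ and $v_t=\E\xi_t^2\in(0,\infty)$. Fix $K\ge3$. We write $\mathcal M_K$ for the set of laws of $\X$ such that, for some filtration $(\mathcal G_t)$ to which $\X$ is adapted, with $\mathcal G_0$ trivial:
\begin{enumerate}
\item[(H1)] $\E[\xi_t\mid\mathcal G_{t-1}]=0$ for $t\ge2$;
\item[(H2)] $\E\xi_t^4\le Kv_t^2$ and $\E[\xi_t^2\mid\mathcal G_{t-1}]\ge v_t/K$ for all $t$;
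\item[(H3)] $\X$ has a density.
\end{enumerate}
The profile $(v_t)$ is unrestricted, and the opening price $X_1$ need not be centered. Increments may be dependent. For instance, stationary GARCH increments with a finite fourth moment satisfy (H2) for some $K$. The target satisfies
\[
\Y=X_L\one+\varepsilon,\qquad \E[\varepsilon\mid\X]=0,\qquad \E[\|\varepsilon\|^2\mid\X]=H\sigma^2 .
\]

The input of the model is $U=(I-N)\X$, where $N$ is any deterministic matrix of rank at most $K$. This covers raw prices, subtraction of the last value or of the window mean, and linear detrending. We assume $L>n+K$, so that any $n+1$ inputs are almost surely linearly independent. The forecast is
\[
\hat f_n(\X)=X_L\one+\hat\Theta U,
\]
where $\hat\Theta$ has the least Frobenius norm among matrices that fit all training trajectories exactly.

Let $P$ be the orthogonal projection onto the span of the training inputs $U_1,\dots,U_n$. For the test input $U$, define $w\in\R^n$ by $PU=\sum_iw_iU_i$. Then $\hat\Theta U=\sum_iw_i\varepsilon_i$. Conditioning on all windows gives
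\begin{equation}\label{risk}
\E\|\Y-\hat f_n(\X)\|^2=H\sigma^2(1+V),\qquad V:=\E\|w\|^2 .
\end{equation}
Replacing the term $X_L\one$ in the forecast by another fixed predictor, for example zero, adds a nonnegative bias to \eqref{risk}. Our lower bound therefore covers that case too.

For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and eigenvalues are listed in decreasing order. We write $\one_j$ for the indicator vector of $\{1,\dots,j\}$.

\subsection*{Main results and plan of the paper}

Section~2 contains the tools: two inequalities valid for any input law, and two facts on the covariance of a martingale.

Section~3 proves the main result, Proposition~\ref{main}:
\[
\inf_{\mathcal M_K}V=\frac{2+o(1)}{\sqrt{\log(L/n)}}.
\]
The infimum is asymptotically attained by a Gaussian martingale with regularly spaced bursts of volatility.

Section~4 finds the exponent of the least probability that noise reuse beats the flat forecast (Proposition~\ref{freq}). It also compares an explicit bound with the EUR/USD figures of \cite{A}. Auxiliary estimates are proved in the Appendix.

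\section{Dilution of noise and martingale trajectories}

\subsection*{When does interpolation dilute the noise?}

The following proposition says that a small $V$ forces the training span to be spread over many directions. It also expresses the average projection through the direction of a single residual.

\begin{proposition}\label{free}
Let the inputs be i.i.d.\ and square integrable, with any $n+1$ of them almost surely linearly independent. Put $\bar P=\E P$, $R=(I-P)U$ and $e=R/\|R\|$. Then
\begin{equation}\label{freea}
\tr\bar P^2\le nV,
\end{equation}
and for every positive semidefinite matrix $B$,
\begin{equation}\label{freeb}
\tr(\bar PB)\ge(n+1)\,\E[e^\top Be]-\|B\|\bigl(1+(n+1)\sqrt V\bigr).
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{freea}, work in the range of $\Sigma=\E UU^\top$, where $\Sigma$ is invertible. Let
\[
D=\Sigma^{1/2}\bar P\Sigma^{-1/2},\qquad A=\Sigma^{-1/2}D^\top\Sigma^{-1/2},\qquad z_i=U_i^\top AU .
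\]
Since $\langle w,z\rangle=(PU)^\top AU$, we have $\E\langle w,z\rangle=\tr(\bar PA\Sigma)=\|D\|_F^2$. Also $\E\|z\|^2=n\|D\|_F^2$. The Cauchy--Schwarz inequality gives $nV\ge\|D\|_F^2\ge\tr D^2=\tr\bar P^2$.

For \eqref{freeb}, set $U_{n+1}=U$ and let $P_+$ project onto the span of all $n+1$ inputs. Let $R_i=U_i-\sum_{j\ne i}w_{ij}U_j$ be the residual of $U_i$ on the others, and let $e_i=R_i/\|R_i\|$. For $j\neq i$ we have $\langle R_i,R_j\rangle=-w_{ij}\|R_j\|^2$, so $\langle e_i,e_j\rangle^2=w_{ij}w_{ji}$. On the range of $P_+$, the operator $\sum_ie_ie_i^\top$ has the same eigenvalues as the Gram matrix of the $e_i$. Hence
\[
\Bigl\|\sum_ie_ie_i^\top-P_+\Bigr\|_F^2=\sum_{i\ne j}\langle e_i,e_j\rangle^2\le\sum_{i\ne j}w_{ij}^2 .
\]
By exchangeability the right side has mean $(n+1)V$. The matrix on the left has rank at most $n+1$, so its expected trace norm is at most $(n+1)\sqrt V$. Finally, $P_+-P$ is a projection of rank one and each $e_i$ has the law of $e$.
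\end{proof}

\subsection*{Martingale trajectories have few comparable directions}

List the $m$ values of a process with orthogonal increments from the last to the first. Their second-moment matrix then belongs to the cone
\[
\mathcal S_m=\Bigl\{\sum_{j=1}^ma_j\one_j\one_j^\top:\ a_1,\dots,a_m>0\Bigr\}.
\]
One element of this cone serves both to prove our lower bound and to attain it. Define
\[
B_m=\Bigl(\frac1{2\max(i,j)-1}\Bigr)_{i,j\le m},\qquad h_m=\sum_{j=1}^m\frac1{2j-1},
\]
and note that $\frac12\log m\le h_m\le1+\frac12\log m$.

\begin{proposition}\label{cert}
We have $B_m\in\mathcal S_m$, $\|B_m\|\le4$, $\tr B_m=\tr B_m^2=h_m$, and
\begin{equation}\label{ident}
\one_j^\top B_m\one_j=\|\one_j\|^2\qquad(1\le j\le m).
\end{equation}
Every $\Gamma\in\mathcal S_m$ satisfies $(\tr\Gamma)^2\le h_m\tr\Gamma^2$, with equality for $\Gamma=B_m$.
\end{proposition}

\begin{proof}
For membership, take $a_j=2/(4j^2-1)$ for $j<m$ and $a_m=1/(2m-1)$. The norm bound is Schur's test, because $\sum_jj^{-1/2}/\max(i,j)\le4i^{-1/2}$. Exactly $2j-1$ entries of $B_m$ equal $1/(2j-1)$, which gives the traces and \eqref{ident}. By \eqref{ident}, $\tr\Gamma=\tr(\Gamma B_m)\le\|\Gamma\|_F\sqrt{h_m}$.
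\end{proof}

The ratio $(\tr\Gamma)^2/\tr\Gamma^2$ is also the squared mean divided by the variance of a passage time of a continuous-time birth-and-death chain. Logarithmic bounds of this kind for hitting times are known; see Chiclana \cite{Chiclana}. Here we need a version that survives the removal of the largest eigenvalues. We obtain it by greedy subdivision, a method classical for Volterra operators \cite{EEH}.

An \emph{anchoring} is a partition of $\{0,\dots,L\}$ into intervals, with one marked time, the anchor, in each. The first anchor is $0$. The nonempty parts of an interval strictly to the left and to the right of its anchor are its \emph{arms}. Let $a(t)$ be the anchor of the interval containing $t$, and put
\[
X'_t=X_t-X_{a(t)} .
\]
We list each arm from its far end towards its anchor. Distinct arms involve disjoint sets of increments. Hence $\E\X'\X'^\top$ is block diagonal, with a block in $\mathcal S_m$ for each arm of length $m$, and zeros at the anchors. The \emph{matrix of the anchoring}, denoted $B$, has the same block structure, with $B_m$ on each arm of length $m$.

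\begin{proposition}\label{cut}
If $\Gamma=\E\X\X^\top$ has at most $d$ eigenvalues larger than $\theta>0$, there is an anchoring with at most $d+2$ intervals such that $\|\E\X'\X'^\top\|\le4\theta$.
\end{proposition}

\begin{proof}
For a function $f$ on $\{0,\dots,L\}$ with $f(0)=0$,
\[
f^\top\Gamma^{-1}f=\mathcal E(f):=\sum_t\frac{(f(t)-f(t-1))^2}{v_t}.
\]
Let $\lambda(a,s)$ be the norm of the second-moment matrix of the variables $X_t-X_a$, for $t$ between $a$ and $s$, with $\lambda(a,a)=0$. For $a\ne s$, it is the maximum of $\|f\|^2/\mathcal E(f)$ over functions on this range that vanish at $a$, both sums being restricted to the range. By the Perron--Frobenius theorem, a maximizer can be chosen with $f(s)=1$.

Start from the anchor $a=0$. If $\lambda(a,L)\le4\theta$, extend the current interval to $L$ and stop. Otherwise let $s>a$ be the first time with $\lambda(a,s)>4\theta$. End the current interval at $s-1$, and start the next at $s$. Its anchor is the largest $a'\in[s,L]$ with $\lambda(a',s)\le4\theta$. Repeat from $a'$. Every block then has norm at most $4\theta$.

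Consider a step with $a'<L$. Both $\lambda(a,s)$ and $\lambda(a'+1,s)$ exceed $4\theta$. Glue their maximizers at $s$, the only point of the two ranges that is shared. This gives a function $f$ supported in $(a,a']$ with $\|f\|^2>2\theta\,\mathcal E(f)$.

If there are $k$ intervals, we obtain at least $k-2$ such functions $f_i$, with disjoint supports. Each edge $\{t-1,t\}$ meets at most two supports, so for $c\ne0$,
\[
\mathcal E\Bigl(\sum c_if_i\Bigr)\le2\sum c_i^2\mathcal E(f_i)<\theta^{-1}\Bigl\|\sum c_if_i\Bigr\|^2 .
\]
The min--max principle gives $k-2\le d$.
\end{proof}

\section{Prediction error under the most favorable volatility}

The rate comes from a balance between two costs. Each anchor corresponds to a large eigenvalue, which the model learns at a cost $1/n$. The two arms of an anchor supply about $\ell=\log(L/n)$ directions in which noise can be diluted. With $k$ anchors the total cost is $k/n+n/(k\ell)$, whose minimum is $2/\sqrt\ell$. We now prove that this value is attained, and that no law in $\mathcal M_K$ does better.

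\begin{proposition}\label{main}
Fix $K\ge3$. Let $n\to\infty$, and let $L=L_n$ be such that $\ell=\log(L/n)\to\infty$ and $\ell=o(n^2)$. For any sequence of matrices $N$ of rank at most $K$,
\[
\inf_{\mathcal M_K}\ \E\|\Y-\hat f_n(\X)\|^2=H\sigma^2\Bigl(1+\frac{2+o(1)}{\sqrt{\log(L/n)}}\Bigr).
\]
\end{proposition}

\begin{proof}
By \eqref{risk} it suffices to study $V$. Let $\lambda_j$ and $\varphi_j$ be the eigenvalues and orthonormal eigenvectors of $\Sigma=\E UU^\top$. Constants $C$ depend only on $K$.

\medskip\noindent\textit{Lower bound.}
Take any sequence of laws in $\mathcal M_K$. We may restrict attention to those $n$ for which $V\le3/\sqrt\ell$. Put $\delta=\ell^{-1/4}$, so that
\[
\delta\to0,\qquad V=o(\delta),\qquad \delta n\to\infty .
\]
Since $\Sigma$ has rank larger than $n$, there is $\theta>0$ with $\sum_j\min(\lambda_j/\theta,1)=\delta n$. Let $d$ be the number of eigenvalues larger than $\theta$, and let $T=\sum_{j>d}\lambda_j$. Then
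\begin{equation}\label{level}
d+T/\theta=\delta n .
\end{equation}
Let $\Pi$ project onto the span of $\varphi_1,\dots,\varphi_d$. Write $U^-=(I-\Pi)U$ and $Q=I-P$.

\smallskip\noindent\emph{Step 1: the large directions are learned.}
Let $Z=(\langle U,\varphi_j\rangle/\sqrt{\lambda_j})_{j\le d}$, so that $\E ZZ^\top=I$ and $\E U^-Z^\top=0$. By Lemma~\ref{mom}(i) in Appendix~A.1, every linear form of $U$ has fourth moment at most $C$ times its squared second moment.

We use Oliveira's theorem \cite[Theorem 3.1 of the arXiv version]{Oliveira}. It states that if $Z_i\in\R^d$ are i.i.d., $\E ZZ^\top=I$, and $\E\langle c,Z\rangle^4\le h^2\|c\|^4$ for all $c$ and some $h>1$, then with probability at least $1-\pi$,
\[
\frac1n\sum_iZ_iZ_i^\top\succeq\Bigl(1-7h\sqrt{\frac{d+2\log(2/\pi)}n}\Bigr)I .
\]
As $d\le\delta n$, the event $\mathcal A=\{\sum_iZ_iZ_i^\top\succeq\frac n2I\}$ has probability $1-o(1)$.

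Let $F$ be the matrix with columns $\sqrt{\lambda_j}\varphi_j$, $j\le d$. From $U_i=FZ_i+U_i^-$ and $QU_i=0$ we get
\[
QF\sum_iZ_iZ_i^\top=-Q\sum_iU_i^-Z_i^\top .
\]
The last sum has independent centered terms, so its expected squared Frobenius norm is $n\,\E\|U^-\|^2\|Z\|^2\le CnTd$. Therefore
\begin{equation}\label{top}
\E\Bigl[\one_{\mathcal A}\sum_{j\le d}\lambda_j\|Q\varphi_j\|^2\Bigr]\le\frac{CTd}n .
\end{equation}
Here $\lambda_j>\theta$ and $T\le\delta n\theta$. Thus $\tr(\bar P\Pi)\ge d\,(1-C\delta-\PP(\mathcal A^c))$, and by Cauchy--Schwarz,
\begin{equation}\label{captured}
\|\Pi\bar P\Pi\|_F^2\ge(1-o(1))\,d .
\end{equation}
With \eqref{freea} this gives $d=O(nV)=o(\delta n)$. By \eqref{level},
\begin{equation}\label{scales}
T\sim\delta n\theta,\qquad(d+1)\theta=o(T).
\end{equation}

\smallskip\noindent\emph{Step 2: the residual is close to an anchored path.}
We have $R-U^-=Q\Pi U-PU^-$. By \eqref{top}, $\E[\one_{\mathcal A}\|Q\Pi U\|^2]\le C\delta T$. By \eqref{freea} and \eqref{scales},
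\[
\E\|PU^-\|^2\le\|\bar P\|_F\Bigl(\sum_{j>d}\lambda_j^2\Bigr)^{1/2}\le\sqrt{nV\theta T}=o(T).
\]

The quadratic forms $\Sigma$ and $\Gamma=\E\X\X^\top$ agree on $\ker N^\top$. So $\Gamma$ has at most $d+K$ eigenvalues larger than $\theta$. Take the anchoring of Proposition~\ref{cut}, with $k\le d+K+2$ intervals. The vector
\[
U^--\X'=(\X-\X')-N\X-\Pi U
\]
lies in a fixed subspace of dimension at most $k+K+d$, because $\X-\X'$ is constant on each interval. The second-moment matrices of $U^-$ and $\X'$ have norms at most $\theta$ and $4\theta$. Projecting both vectors onto that subspace gives
\[
\E\|U^--\X'\|^2\le10\,\theta\,(k+K+d)=o(T).
\]
Consequently
\begin{equation}\label{close}
\E\|\X'\|^2\sim T,\qquad\|R-\X'\|=o_{\PP}(\sqrt T).
\end{equation}

\smallskip\noindent\emph{Step 3: testing against the matrix $B$ of this anchoring.}
Write $\X'=G\eta$, where $\eta_t=\xi_t/\sqrt{v_t}$. Then $\|G\|^2\le4\theta$ and $\|G\|_F^2\sim T$. Each nonzero column of $G$ is a multiple of a vector $\one_j$ inside one arm. By \eqref{ident}, the matrix $G^\top(B-I)G$ has zero diagonal. Both this matrix and $G^\top G$ have Frobenius norm $O(\sqrt{\theta T})=o(T)$. Parts (ii) and (iii) of Lemma~\ref{mom} give
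\[
\X'^\top B\X'=\|\X'\|^2+o_{\PP}(T),\qquad\|\X'\|^2\ge T/K-o_{\PP}(T).
\]
With \eqref{close}, this shows that $e^\top Be\to1$ in probability. Since $0\le e^\top Be\le4$, inequality \eqref{freeb} yields
\begin{equation}\label{mass}
\tr(\bar PB)\ge(1-o(1))\,n .
\end{equation}

\smallskip\noindent\emph{Step 4: adding the two costs.}
Let $\bar P^-=(I-\Pi)\bar P(I-\Pi)$. The difference $\bar P-\bar P^-=\Pi\bar P+(I-\Pi)\bar P\Pi$ has trace norm at most $2d=o(n)$. So \eqref{mass} also holds for $\bar P^-$. By \eqref{freea}, \eqref{captured} and Cauchy--Schwarz,
\[
nV\ge\|\Pi\bar P\Pi\|_F^2+\|\bar P^-\|_F^2\ge(1-o(1))\Bigl(d+\frac{n^2}{\|B\|_F^2}\Bigr).
\]
There are $J\le2k$ arms, of total length at most $L$. By Proposition~\ref{cert} and concavity of the logarithm, $\|B\|_F^2\le J(1+\frac12\log(L/J))$. This bound increases with $J$ on $(0,L]$. Putting $k_*=\max(k,n/\ell)$, we get
\[
\|B\|_F^2\le k_*(2+\ell+\log\ell),\qquad d\ge k_*-K-2-n/\ell .
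\]
Since $\sqrt\ell=o(n)$, it follows that
\[
V\ge(1-o(1))\Bigl(\frac{k_*}n+\frac n{k_*\ell}\Bigr)-\frac{K+2}n-\frac1\ell\ge\frac{2-o(1)}{\sqrt\ell}.
\]

\medskip\noindent\textit{A martingale attaining the bound.}
Let $k=\lceil n/\sqrt\ell\,\rceil$, which tends to infinity. Choose an anchoring with $k+1$ intervals, last anchor $L$, and $2k$ arms whose lengths differ by at most one. The logarithms of these lengths are equivalent to $\ell$.

Take independent centered Gaussian increments. Inside each arm, choose their variances so that the covariance of the arm is $B_m$, as Proposition~\ref{cert} allows. Give variance one to the $k$ increments joining consecutive intervals. This law belongs to $\mathcal M_3$, and
\[
\E\X'\X'^\top=B,\qquad\tr B=\tr B^2\sim k\ell .
\]

The vector $U-\X'$ lies in a fixed subspace of dimension at most $d:=k+\lfloor K\rfloor$. The quadratic forms $\Sigma$ and $B$ agree on its orthogonal complement. By the min--max principle,
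\[
\lambda_{j+2d}(B)\le\lambda_{j+d}(\Sigma)\le\lambda_j(B)\le4 .
\]
Hence $T=\sum_{j>d}\lambda_j$ and $\sum_{j>d}\lambda_j^2$ are both equivalent to $k\ell$. Moreover $d=o(n)$ and $T/n\to\infty$. Lemma~\ref{gauss} in Appendix~A.2 now gives
\[
V\le(1+o(1))\Bigl(\frac kn+\frac n{k\ell}\Bigr)=\frac{2+o(1)}{\sqrt\ell}.\qedhere
\]
\end{proof}

In this example, volatility peaks at $k$ regularly spaced dates, and the variance decays like the inverse square of the distance to the nearest one. The risk ratio tends to one, so no fixed factor larger than one holds for all interpolators and all martingales. The lookback needed is, however, very long.

\begin{corollary}
Let $\gamma=\gamma_n\to0$ with $n\gamma\to\infty$. The least $L>n+K$ for which some law in $\mathcal M_K$ has $V\le\gamma$ is $n\exp\bigl((4+o(1))/\gamma^2\bigr)$.
\end{corollary}

\begin{proof}
Since $\tr\bar P=n$, inequality \eqref{freea} gives $V\ge n/L$. So $V\le\gamma$ forces $\ell\to\infty$. Proposition~\ref{main} then applies throughout the range $\ell\le5/\gamma^2=o(n^2)$.
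\end{proof}

For standardized independent Gaussian returns used as inputs, the inverse Wishart formula gives $V=n/(L-n-1)$. Differencing and standardizing therefore remove the obstruction, whereas centering and detrending do not.

\section{Window-by-window comparison with the flat forecast}

Assume now that $\varepsilon$ is a centered Gaussian martingale, independent of the past window. Listed backwards, it has a covariance $\Gamma\in\mathcal S_H$. Consider any forecast $X_L\one+\sum_iw_i\varepsilon_i$ whose weights depend only on the windows. Given the windows, its error has the law of $\varepsilon-s\varepsilon'$, where $s=\|w\|$ and $\varepsilon'$ is an independent copy of $\varepsilon$. It does at least as well as the flat forecast with probability
\[
p(\Gamma,s)=\PP\bigl(\|\varepsilon-s\varepsilon'\|\le\|\varepsilon\|\bigr).
\]
The nearest-neighbor rule of \cite{A} gives $s=1$ as $n\to\infty$ with $L$ fixed, since the distance to the nearest window then vanishes.

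For $H$ independent coordinates of equal variance, $p$ would be exponentially small in $H$. For a martingale this is impossible.

\begin{proposition}\label{freq}
Fix $s>0$ and let $\kappa=(\sqrt{4+s^2}-2)/4$. As $H\to\infty$,
\[
\inf_{\Gamma\in\mathcal S_H}p(\Gamma,s)=H^{-\kappa+o(1)}.
\]
For $s=1$, the exponent is $\kappa=(\sqrt5-2)/4\approx0.059$.
\end{proposition}

\begin{proof}
Here constants may depend on $s$. Define $\alpha>1>\beta>0$ by $\alpha-\beta=s$ and $\alpha\beta=1$. The event in question is $\{W\le0\}$, where $W=s\|\varepsilon'\|^2-2\langle\varepsilon,\varepsilon'\rangle$. Diagonalizing,
\[
W=\sum_i\lambda_i(\Gamma)\,(\alpha g_i^2-\beta g_i'^2),
\]
with $g_i,g_i'$ independent standard Gaussian variables. If $\beta\|\Gamma\|<1$, then
\[
\E e^{-W/2}=\Delta(\Gamma)^{-1/2},\qquad\Delta(\Gamma):=\det(I+\alpha\Gamma)\det(I-\beta\Gamma).
\]
Lemma~\ref{det} in Appendix~A.3 shows that
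\begin{equation}\label{supdet}
\sup\{\log\Delta(\Gamma):\Gamma\in\mathcal S_H,\ \beta\|\Gamma\|<1\}=2\kappa\log H+O(1).
\end{equation}
Markov's inequality then gives $\inf_\Gamma p\le CH^{-\kappa}$.

For the lower bound we use Cram\'er's change of measure. Fix $\Gamma$. The function $u\mapsto\log\Delta(u\Gamma)$ vanishes at $0$, has positive slope there, and tends to $-\infty$ as $u\uparrow1/(\beta\|\Gamma\|)$. Since $p$ is invariant under scaling of $\Gamma$, we may assume that its maximum is at $u=1$.

Put $\Delta=\Delta(\Gamma)$ and $d\tilde\PP=\Delta^{1/2}e^{-W/2}\,d\PP$. Under $\tilde\PP$, the $2H$ Gaussian variables remain independent and centered. Their variances $\tau_1,\dots,\tau_{2H}$ are the numbers $(1+\alpha\lambda_i)^{-1}$ and $(1-\beta\lambda_i)^{-1}$. Stationarity at $u=1$ reads $\sum_j(1-\tau_j)=0$. Therefore
\[
W=\sum_j(1-\tau_j)(\tilde g_j^2-1),\qquad\log\Delta=\sum_j\psi(\tau_j),
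\]
where the $\tilde g_j$ are standard Gaussian under $\tilde\PP$ and $\psi(\tau)=\tau-1-\log\tau\ge0$.

We have $(\tau-1)^2\le C(\psi(\tau)+\psi(\tau)^2)$ for all $\tau>0$. By \eqref{supdet}, the standard deviation $\omega$ of $W$ under $\tilde\PP$ is thus at most $C\log H$. For every $b>0$, Lemma~\ref{small} in Appendix~A.4 gives
\[
p=\Delta^{-1/2}\,\tilde\E\bigl[e^{W/2}\one_{\{W\le0\}}\bigr]\ge\Delta^{-1/2}e^{-b\omega/2}\,\tilde\PP(-b\omega<W<0)\ge c_bH^{-\kappa-Cb},
\]
with $c_b>0$ independent of $\Gamma$ and $H$. Since $b$ is arbitrary, the result follows.
\end{proof}

\subsection*{Comparison with the foreign exchange experiment}

At a fixed horizon, an explicit bound is more useful. Let $\bar\Phi$ be the standard Gaussian tail and let $r=(\tr\Gamma)^2/\tr\Gamma^2$. Appendix~A.4 proves
\begin{equation}\label{explicit}
p(\Gamma,s)\ge0.82\;\bar\Phi\Bigl(s\,\frac{1+1.74(\sqrt r-1)}{1.64}\Bigr).
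\end{equation}
The right side is convex and decreasing in $s$. For random weights we may therefore replace $s$ by $\sqrt V$, where $1+V$ is the risk ratio.

The experiment of \cite{A} has $H=30$ and $1+V\approx1.71$. By Proposition~\ref{cert}, $r\le h_{30}<2.683$. Then \eqref{explicit} shows that noise reuse loses on at most $89\%$ of the windows, whatever the volatility profile. Under constant volatility, $r=\frac32H(H+1)/(H^2+H+1)<\frac32$, and the bound is $81\%$.

The reported frequency is about $92\%$, on roughly $233$ windows. Sampling error could account for the gap with the first bound, but hardly for the gap with the second. Both bounds concern Gaussian noise with the same law in every session, so they do not exclude noise reuse under other noise models.

\section{Conclusion}

The factor two of the nearest-neighbor rule does not extend to all interpolators of martingale prices. For minimum-norm linear interpolation, the optimal replacement is $1+(2+o(1))/\sqrt{\log(L/n)}$. The excess can vanish, but so slowly that the warning of \cite{A} remains relevant for every volatility profile. On individual windows, the probability that reused Gaussian noise beats the flat forecast decays at most like a small power of the horizon.

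Our proofs use independent sessions and do not cover trained Transformers. We also do not know the optimal rate in Proposition~\ref{main} when (H2) is dropped.

\section*{Appendix}

\subsection*{A.1 Moments of linear and quadratic forms}

\begin{lemma}\label{mom}
Assume (H1) and (H2), and let $\eta_t=\xi_t/\sqrt{v_t}$. With $C$ depending only on $K$:
\begin{enumerate}
\item[(i)] $\E\langle c,\eta\rangle^4\le C\|c\|^4$ for every vector $c$;
\item[(ii)] $\E(\eta^\top A\eta)^2\le C\|A\|_F^2$ if $A$ is symmetric with zero diagonal;
\item[(iii)] if $A\succeq0$, then $\eta^\top A\eta\ge\tr A/K+M$ for some $M$ with $\E M^2\le C\|A\|_F^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities of Burkholder and Minkowski give
\[
\Bigl\|\sum_{t\ge2}c_t\eta_t\Bigr\|_{L^4}^2\le C\Bigl\|\sum_{t\ge2}c_t^2\eta_t^2\Bigr\|_{L^2}\le C\sqrt K\,\|c\|^2 .
\]
Adding $c_1\eta_1$ by the triangle inequality proves (i).

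In (ii), $\eta^\top A\eta$ is the sum of the martingale differences $2\eta_t\sum_{s<t}A_{st}\eta_s$. By Cauchy--Schwarz and (i), each has second moment at most $C\sum_sA_{st}^2$.

For (iii), apply (ii) to the off-diagonal part. The diagonal part is at least $\tr A/K+\sum_tA_{tt}(\eta_t^2-\E[\eta_t^2\mid\mathcal G_{t-1}])$. The last sum has second moment at most $K\sum_tA_{tt}^2$.
\end{proof}

\subsection*{A.2 Control of the variance for Gaussian windows}

We follow the splitting of the spectrum used in \cite{BLLT}, keeping track of the leading constants.

\begin{lemma}\label{gauss}
Let $U\sim\mathcal N(0,\Sigma)$, $d=o(n)$ and $T=\sum_{j>d}\lambda_j$. Suppose that $\lambda_{d+1}\le4$, $T/n\to\infty$ and $\sum_{j>d}\lambda_j^2\sim T$. Then $V\le(1+o(1))(d/n+n/T)$.
\end{lemma}

\begin{proof}
The Gram matrix of the training inputs is $\mathbf G=\sum_j\lambda_jz_jz_j^\top$, with independent standard Gaussian vectors $z_j\in\R^n$. Put $\mathbf Z=(z_1,\dots,z_d)$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $A=\sum_{j>d}\lambda_jz_jz_j^\top$. Then
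\begin{equation}\label{split}
V=\E\|\Lambda\mathbf Z^\top\mathbf G^{-1}\|_F^2+\E\sum_{j>d}\lambda_j^2\|\mathbf G^{-1}z_j\|^2 .
\end{equation}

Bernstein's inequality on a $1/4$-net of the unit sphere gives
\[
\PP(\|A-TI\|>tT)\le2\cdot9^n\exp(-c\min(t,t^2)T).
\]
So $\|A/T-I\|\to0$ in every $L^p$.

The eigenvalues below $1/2$ contribute at most $T/2$ to $\sum_{j>d}\lambda_j^2$. Hence, for large $n$, at least $q=\lceil T/40\rceil$ of the $\lambda_j$ with $j>d$ are at least $1/2$. Thus $A\succeq\frac12\Omega\Omega^\top$ for an $n\times q$ standard Gaussian matrix $\Omega$. By \cite[Proposition 10.4]{HMT}, its pseudoinverse satisfies, for $q\ge n+4$ and $t\ge1$,
\[
\PP\Bigl(\|\Omega^\dagger\|\ge\frac{\mathrm e\sqrt q}{q-n+1}\,t\Bigr)\le t^{-(q-n)} .
\]
So $T\|A^{-1}\|$ is bounded in $L^8$, and therefore tends to $1$ in $L^4$.

Let $M=\mathbf Z^\top A^{-1}\mathbf Z$. Woodbury's identity gives $\Lambda\mathbf Z^\top\mathbf G^{-1}=(\Lambda^{-1}+M)^{-1}\mathbf Z^\top A^{-1}$. Hence
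\[
\|\Lambda\mathbf Z^\top\mathbf G^{-1}\|_F^2\le\|A^{-1}\|\tr M^{-1}\le\|A^{-1}\|\,\|A\|\tr(\mathbf Z^\top\mathbf Z)^{-1}.
\]
The matrices $A$ and $\mathbf Z$ are independent, and $\E\tr(\mathbf Z^\top\mathbf Z)^{-1}=d/(n-d-1)$. The first term of \eqref{split} is thus at most $(1+o(1))d/n$.

Since $\mathbf G\succeq A$, the second term is at most $\E[\|A^{-1}\|^2S]$, where $S=\sum_{j>d}\lambda_j^2\|z_j\|^2$. We have $\E S\sim nT$ and $\E S^2\le3(\E S)^2$. As $T^2\|A^{-1}\|^2\to1$ in $L^2$, this expectation is $(1+o(1))n/T$.
\end{proof}

\subsection*{A.3 An extremal problem for determinants}

\begin{lemma}\label{det}
Identity \eqref{supdet} holds.
\end{lemma}

\begin{proof}
Let $\Gamma=\sum_ja_j\one_j\one_j^\top$ with $\beta\|\Gamma\|<1$. Let $\Gamma_j$ be the $j\times j$ matrix formed from the first $j$ terms, so that $\Gamma_j=(\Gamma_{j-1}\oplus0)+a_j\one_j\one_j^\top$. For $t\in\{\alpha,-\beta\}$, define the positive numbers
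\[
x_j(t)=\frac1{\one_j^\top(I+t\Gamma_j)^{-1}\one_j},\qquad y_j(t)=\frac1{\one_j^\top(I+t(\Gamma_{j-1}\oplus0))^{-1}\one_j}.
\]
The Sherman--Morrison formula gives
\begin{equation}\label{ricc}
y_1=1,\qquad x_j=y_j+ta_j,\qquad y_{j+1}=\frac{x_j}{1+x_j}.
\end{equation}
Step $j$ multiplies the determinant by $x_j/y_j$, so
\begin{equation}\label{prod}
\det(I+t\Gamma)=y_{H+1}\prod_{j\le H}(1+x_j).
\end{equation}
Conversely, if \eqref{ricc} yields positive $x_j(-\beta)$ for all $j$, then $I-\beta\Gamma\succ0$. Indeed, a rank-one update of a positive definite matrix stays positive definite when its determinant stays positive.

\smallskip\noindent\emph{Upper bound.}
Let $\rho=\alpha+\beta=\sqrt{4+s^2}$. For a function of $t$, write $\langle f\rangle=(\beta f(\alpha)+\alpha f(-\beta))/\rho$. This average satisfies $\langle t\rangle=0$, so it eliminates the unknown $a_j$ from \eqref{ricc}:
\[
m_j:=\langle x_j\rangle=\langle y_j\rangle .
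\]
By Jensen's inequality, $m_{j+1}\le m_j/(1+m_j)$, whence $m_j\le1/j$. Thus $x_j$ and $y_j$ are $O(1/j)$, and $m_{j+1}=\langle x_j-x_j^2\rangle+O(j^{-3})$. With $z_j=jx_j-\frac12$, this becomes
\[
(j+1)m_{j+1}-jm_j=\frac{\frac14-\langle z_j^2\rangle}j+O(j^{-2}).
\]
Summing gives $\sum_{j\le H}\langle z_j^2\rangle/j=\frac14\log H+O(1)$. By Cauchy--Schwarz and $\alpha\beta=1$,
\[
z_j(\alpha)+z_j(-\beta)\le\rho\,\langle z_j^2\rangle^{1/2}\le\rho\bigl(\langle z_j^2\rangle+\tfrac14\bigr).
\]
Now \eqref{prod} yields
\[
\log\Delta(\Gamma)\le-2\log H+\sum_{j\le H}\frac{1+z_j(\alpha)+z_j(-\beta)}j+O(1)\le\Bigl(\frac\rho2-1\Bigr)\log H+O(1),
\]
and $\rho/2-1=2\kappa$.

\smallskip\noindent\emph{Example.}
Let $c=(1+\beta)/2$ and $c'=(1+\alpha)/2$, and take
\[
a_j=\frac s{4j(j-1+c)} .
\]
We have $\beta s/4=c(1-c)$, $\alpha s/4=c'(c'-1)$ and $c<c'$. Induction in \eqref{ricc} gives $x_j(-\beta)=c/j$ and $x_j(\alpha)\ge c'/j$. Hence $\beta\|\Gamma\|<1$, and \eqref{prod} gives
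\[
\log\Delta(\Gamma)\ge(c+c'-2)\log H-O(1)=2\kappa\log H-O(1).\qedhere
\]
\end{proof}

\subsection*{A.4 Two bounds for Gaussian quadratic forms}

\begin{lemma}\label{small}
For every $b>0$, the probability $\PP(-b<W<0)$ is bounded away from zero over all finite sums $W=\sum_{i\ge1}c_i(g_i^2-1)$ of unit variance.
\end{lemma}

\begin{proof}
Suppose it tends to zero along a sequence. Order the coefficients by decreasing modulus, and pass to a subsequence on which each $c_i$ converges. By Lindeberg's theorem applied to the small coefficients, $W$ converges in law to
\[
W_\infty=c_0g_0+\sum_{i\ge1}c_i(g_i^2-1),\qquad c_0^2+2\sum_{i\ge1}c_i^2=1 .
\]
One of these independent summands has a half-line or $\R$ as its support, so the same holds for $W_\infty$. As $W_\infty$ is centered and not constant, $0$ is interior to its support. Thus $\PP(-b<W_\infty<0)>0$, which contradicts the portmanteau theorem.
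\end{proof}

\begin{proof}[Proof of \eqref{explicit}]
Scale $\Gamma$ so that $\sum\lambda_i^2=1$. Then $\lambda_i\le1$ and $\sum\lambda_i=\sqrt r$. Put $S^2=\sum\lambda_i^2g_i^2$. Conditioning on $\varepsilon'$ gives
\[
p=\E\bar\Phi(\zeta),\qquad\zeta=\frac s2\Bigl(S+\frac1S\sum_i(\lambda_i-\lambda_i^2)g_i^2\Bigr).
\]
Let $\chi=S(S^2+\frac1{16})^{-1/2}\le1$. As functions of $S^2$, $\chi$ is concave and $\chi/S$ is convex. Since $S^2$ is a convex combination of the $g_i^2$, Jensen's inequality gives
\begin{align*}
\E\chi&\ge\E\frac{|g|}{\sqrt{g^2+1/16}}=2e^{1/32}\,\bar\Phi(1/4)>0.82,\\
\E\frac\chi S&\le\E\frac1{\sqrt{g^2+1/16}}=\frac{e^{1/64}K_0(1/64)}{\sqrt{2\pi}}<1.74,
\end{align*}
where $K_0$ is the modified Bessel function. As $\chi/S$ decreases in $g_i^2$, we also have $\E[g_i^2\chi/S]\le\E[\chi/S]$. Together with $\E[\chi S]\le1$, this gives
\[
\E[\chi\zeta]\le\frac s2\bigl(1+1.74(\sqrt r-1)\bigr).
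\]
Finally, $\bar\Phi$ is convex on $[0,\infty)$, so
\[
p\ge\E[\chi\bar\Phi(\zeta)]\ge\E\chi\cdot\bar\Phi\bigl(\E[\chi\zeta]/\E\chi\bigr).
\]
The right side increases with $\E\chi$ and decreases with $\E[\chi\zeta]$.
\end{proof}

\end{document}
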